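# A Sphere-Packing Bound with Correlated Test Inputs for Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an upper bound on the average error exponent of the two-user discrete memoryless multiple-access channel. It sharpens the sphere-packing bound of Nazari, Pradhan and Anastasopoulos. Under invertibility conditions, it also accounts for errors caused by codeword pairs of slightly atypical joint type, and this determines the reliability function in three situations. Call a boundary point of the capacity region *oblique* if both rates are positive and neither rate nor their sum is maximal. First, the Liu–Hughes exponent is exact near every oblique point of a strictly positive channel whose output distribution determines either user's input distribution once the other's is known. The channel matrix need not have full row rank, and the output may be binary. Second, we find the reliability function of the noiseless $m$-ary adder, $m\ge3$, near its oblique points. Third, for an open set of channels and a band of rate pairs around the diagonal, we find the reliability function from the sum capacity down to the critical rate.

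## I. Introduction

Inside the capacity region of a channel, the error probability of the best code falls exponentially with the block length. For one sender, the exponent is known at all rates between the critical rate and capacity. For two senders, the known upper and lower bounds do not meet in general, even close to capacity.

A two-user discrete memoryless multiple-access channel (DM-MAC) is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, used independently at each time. Its capacity region $\mathcal C$ [1]–[3] consists of the pairs $R=(R_X,R_Y)\ge 0$ satisfying

$$R_X\le I(X\wedge Z|YU),\qquad R_Y\le I(Y\wedge Z|XU),\qquad R_X+R_Y\le I(XY\wedge Z|U)$$

for some $X,Y$ that are independent given $U$.

Random coding bounds on the error exponent were given by Slepian and Wolf [3], Gallager [4], Pokorny and Wallmeier [5], and Liu and Hughes [6]. Expurgation improves them at low rates [7].

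On the converse side, Haroutunian [8] proved a sphere-packing bound that maximizes over all joint input distributions. Nazari, Pradhan and Anastasopoulos imposed conditional independence of the inputs, first for maximal error [9] and then for average error [10]. The main bound of [10] is

$$\max_{P_{UXY}}\ \min_{V_{Z|XY}} D(V\|W|P_{XY}).\tag{1}$$

The maximum is over $X-U-Y$ with $R_X\le H(X|U)$ and $R_Y\le H(Y|U)$. The minimum is over $V$ with $I_V(X\wedge Z|Y)\le R_X$, or $I_V(Y\wedge Z|X)\le R_Y$, or $I_V(XY\wedge Z)\le R_X+R_Y$.

Two things separate (1) from the Liu–Hughes exponent. The mutual informations are not conditioned on $U$. More seriously, only the channel may behave atypically, whereas a random code also fails when the two transmitted codewords happen to be correlated. To close this gap, one must show that every good code contains enough correlated pairs.

The closest work concerns fixed error probabilities. Kosut [12] refined Ahlswede's wringing method [11] to find the order of the second-order rate. Yavas and Tan [13] found its coefficient for weighted sum rates under rank and uniqueness conditions, and for generalized binary adders. They pass to a rectangular subcode and transfer a divergence bound from the output to the inputs. We follow the same broad plan. However, their argument is a Gaussian approximation of typical pairs, and an exponent depends on exponentially rare ones.

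Our main result, Theorem 1, is a sphere-packing bound in which the test distribution may correlate the two inputs. It has three consequences.

- For strictly positive nonsingular channels (Definition 3), the Liu–Hughes exponent is exact near every oblique boundary point (Theorem 2). Almost every channel with $|\mathcal Z|\ge|\mathcal X|+|\mathcal Y|-1$ qualifies, and so does an open set of binary channels.
- For the noiseless $m$-ary adder with $m\ge 3$, we obtain the exact exponent near oblique points (Theorem 3). The bounds of [8]–[10] are infinite in the interior of $\mathcal C$ for this channel.
- For channels close to certain additive ones, a sphere-packing bound with independent inputs holds at all sum rates above any fixed positive value (Theorem 4). In an explicit family, it is tight on a band of rate pairs down to the critical rate (Corollary 1).

We do not compute the sizes of these neighborhoods. Theorems 2 and 3 leave out the face of maximal sum rate, where single-letter coding can already be suboptimal at second order [13].

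Section II fixes notation. Section III contains the main bound and its consequences near capacity, and Section IV treats rates far from capacity. The proofs are in the Appendix.

## II. Preliminaries

Logarithms are natural. We put $R_1=R_X$, $R_2=R_Y$ and $R_3=R_X+R_Y$. We also put $S_1=Y$ and $S_2=X$, and let $S_3$ be constant.

**Definition 1.** A code of length $n$ assigns codewords to $M_X$ and $M_Y$ independent uniform messages and has a decoder for the pair. Let $e_n$ be its average error probability. The reliability function $E^*(R)$ is the supremum of $\limsup-\frac1n\log e_n$ over code sequences with $\liminf\frac1n\log M_X\ge R_X$ and $\liminf\frac1n\log M_Y\ge R_Y$.

**Definition 2.** An *input* $P$ is a finitely supported distribution of a variable $U$ whose values are pairs $u=(p,q)\in\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)$. A *test* $V$ assigns to each $u$

- a channel $V_u(z|x,y)$ that vanishes wherever $W$ does, and
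- a function $k_u\ge-1$ with $\sum_xp(x)k_u(x,y)=0$ for all $y$ and $\sum_yq(y)k_u(x,y)=0$ for all $x$.

Under the joint distribution $P(u)p(x)q(y)(1+k_u(x,y))V_u(z|x,y)$, let

$$D(V)=I(X\wedge Y|U)+D(V_{Z|UXY}\|W|V_{UXY}),\qquad J_\beta(V)=I(X\wedge Y|U)+I(XY\wedge Z|S_\beta U).$$

For every letter $y$, even one of probability zero, we set $V_u(x|y)=p(x)(1+k_u(x,y))$ and $V_u(z|y)=\sum_xV_u(x|y)V_u(z|x,y)$. The same convention applies to $x$. We write $\|k\|=\max|k_u(x,y)|$, and $\|V\|$ for the larger of $\|k\|$ and $\max|V_u(z|x,y)-W(z|x,y)|$.

The *trivial* test has $k=0$ and $V_u=W$. Its value of $J_\beta$ is denoted $I_\beta(P)$, or $I_\beta(u)$ for a single $u$. Let $I_\beta^*=\max_uI_\beta(u)$.

**Fact 1** (Liu and Hughes [6]). $E^*(R)\ge E_r(R)$, where

$$E_r(R)=\sup_P\min_{\beta}\min_V\big[D(V)+|J_\beta(V)-R_\beta|^+\big].$$

**Fact 2** ([3], [4]). For every $u=(p,q)$, we have $E^*(R)\ge\min_\beta\max_{0\le\rho\le1}[E_{0,\beta}(\rho,u)-\rho R_\beta]$. Here, with $(X,Y)\sim p\times q$,

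$$E_{0,\beta}(\rho,u)=-\log\mathbb E\sum_z\Big(\mathbb E\big[W(z|X,Y)^{\frac1{1+\rho}}\,\big|\,S_\beta\big]\Big)^{1+\rho}.$$

We write $E_0(\rho)=\max_uE_{0,3}(\rho,u)$.

**Definition 3.** A channel matrix $K$ is *$\sigma$-invertible* if $\|vK\|_2\ge\sigma\|v\|_2$ for all row vectors $v$. A DM-MAC is *nonsingular* if, for all $p$ and $q$, each of the channels $\sum_xp(x)W(\cdot|x,\cdot)$ and $\sum_yq(y)W(\cdot|\cdot,y)$ has linearly independent rows.

Nonsingularity is an open condition. It can hold as soon as $|\mathcal Z|\ge\max(|\mathcal X|,|\mathcal Y|)$: take $W=\frac12W_1(z|x)+\frac12W_2(z|y)$, where $W_1$ and $W_2$ have independent rows. By comparison, $W$ itself can have independent rows only if $|\mathcal Z|\ge|\mathcal X||\mathcal Y|$.

Almost every channel with $|\mathcal Z|\ge|\mathcal X|+|\mathcal Y|-1$ is nonsingular. Indeed, a relation $\sum p(x)v(y)W(\cdot|x,y)=0$, with $v\neq0$ of zero sum, imposes $|\mathcal Z|-1$ independent linear conditions on $W$. The pair $(p,v)$, with $v$ taken up to scale, has only $|\mathcal X|+|\mathcal Y|-3$ parameters. The other user is treated in the same way.

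**Definition 4.** A boundary point $R^0$ of $\mathcal C$ is *oblique* if $0<R^0_\beta<I_\beta^*$ for $\beta=1,2,3$.

Oblique points exist, for example, if $0<I_1^*<I_3^*$ and just one letter $y$ gives a channel $W(\cdot|\cdot,y)$ of capacity $I_1^*$. In that case all boundary points near $(I_1^*,0)$ with $R_Y>0$ are oblique. The binary channel $W(1|x,y)=0.1+0.2x+0.5y$ is of this kind and is nonsingular.

## III. Main Result

A code can avoid correlated codeword pairs only if its codebooks have structure that remains visible through heavy noise. If the channel passes that structure to the receiver, the code pays for it in rate. We show that for weakly correlated tests, the price exceeds the benefit.

One error event may reveal only part of the structure. We therefore use several together: the event that one user is decoded wrongly exposes that user's codebook, and the sum-rate event then exposes the other.

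**Definition 5.** A *system* consists of a probability vector $(\alpha_1,\alpha_2,\alpha_3)$, a test $V^\beta$ for each $\beta$ with $\alpha_\beta>0$, and an exceptional set $\mathcal B$ of values $u$ on which these tests are trivial. It is *$(\sigma,\theta,E)$-admissible* if the following hold.

**(A1)** Each test has $D(V^\beta)\le E$, $\|k^\beta\|\le\theta$ and $\|V^\beta\|\le\sqrt E/\sigma$.

**(A2)** Whenever $W(z|x,y)>0$, this entry is at least $\sigma$. For $u\notin\mathcal B$, so are $V^\beta_u(z|x,y)$ and $V_u^\beta(z|s)$, where $s$ is the corresponding value of $S_\beta$.

**(A3)** Possibly after exchanging the users, one of the following holds for all $u\notin\mathcal B$:

- (i) $\alpha_1,\alpha_3\ge\sigma$, and $V_u^3(z|y)$ and all the channels $V^1_u(\cdot|\cdot,y)$ are $\sigma$-invertible;
- (ii) $\alpha_1,\alpha_2\ge\sigma$, and all the channels $V^1_u(\cdot|\cdot,y)$ and $V^2_u(\cdot|x,\cdot)$ are $\sigma$-invertible;
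- (iii) $\alpha_3\ge\sigma$, and $V^3_u$ is $\sigma$-invertible as a channel from $\mathcal X\times\mathcal Y$.

**Theorem 1.** For each $\sigma\in(0,1)$ there is $\theta>0$, depending only on $\sigma$ and the alphabet sizes, with the following property. Let $W$ be any DM-MAC, let $0<E<E^*(R)$, and let $\delta>0$. Then there is an input $P$ such that:

(a) every test with $k=0$ and $D(V)\le E$ satisfies $R_\beta\le J_\beta(V)+\delta$ for all $\beta$;

(b) every $(\sigma,\theta,E)$-admissible system satisfies

$$\sum_\beta\alpha_\beta R_\beta\le\sum_\beta\alpha_\beta J_\beta(V^\beta)+\sigma P(\mathcal B)+\delta .$$

*Proof.* See Appendix A.1. ∎

Part (a) gives, for every channel,

$$E^*(R)\le\lim_{\delta\downarrow0}\ \sup_P\ \min\{D(V):\ k=0,\ J_\beta(V)\le R_\beta-\delta\text{ for some }\beta\}.\tag{2}$$

This vanishes outside $\mathcal C$, and it is at most (1) at every continuity point of (1). To see the latter, restrict to channels that do not depend on $u$. For these, conditioning on $U$ can only reduce the three mutual informations. An input that violates an entropy constraint of (1) contributes zero through the trivial test.

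Part (a) is close in spirit to the wringing argument of [9]. The exact results need part (b), which we apply to the minimizers in

$$e_\beta(\rho,u)=\min_V\,[J_\beta(V)+D(V)/\rho],\qquad\rho>0,$$

where the input is the single value $u$.

**Lemma 1.**

(a) The minimizing joint distribution is unique and continuous in $\rho$. As $\rho\to0$, we have $e_\beta(\rho,u)\to I_\beta(u)$ and $D/\rho\to0$, uniformly in $u$.

(b) If $W>0$ and $\rho\le\bar\rho$, the minimizer is given by a test with $\|V\|\le C\rho$ and $\sqrt{D(V)}\ge\rho I_\beta(u)^2/C$. The constant $C$ depends only on $\bar\rho$, the alphabets and a lower bound on the entries of $W$.

(c) $\rho\,e_3(\rho,u)\le E_0(\rho)$.

*Proof.* See Appendix A.2. ∎

**Theorem 2.** Let $W$ be strictly positive and nonsingular. Every oblique point has a neighborhood in which $E^*(R)=E_r(R)$.

*Proof.* See Appendix A.3. ∎

In a deterministic channel, errors arise only from the choice of codewords. The method still applies.

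**Theorem 3.** Let $\mathcal X=\mathcal Y=\{0,\dots,m-1\}$ with $m\ge3$, and let $Z=X+Y$ over the integers. Oblique points exist, and each has a neighborhood in which $E^*(R)$ equals

$$E_a(R)=\sup_{P:\ H(X|U)>R_X,\ H(Y|U)>R_Y}\ \min_V\Big[I_V(X\wedge Y|U)+\big|I_V(X\wedge Y|U)+H_V(Z|U)-R_3\big|^+\Big].$$

An empty supremum is taken to be zero.

*Proof.* See Appendix A.4. ∎

## IV. A Sphere-Packing Bound Far from Capacity

Theorem 1 requires the test inputs to be weakly correlated, but it does not require the exponent to be small. Define

$$E_{sp}(R_3)=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R_3].$$

Recall that $E_0$ is a maximum over *independent* inputs. The critical rate $R_{cr}(W)$ is the least sum rate at which the supremum is attained by some $\rho\le1$.

**Theorem 4.** Let $\mathcal X,\mathcal Y$ be nontrivial finite abelian groups, let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $W_0(z|x,y)=N(z-(x,y))$ with $N>0$. Suppose that the Fourier transform of the pointwise power $N^t$ has no zero for any $0<t\le1$. For each $r_0>0$ there is a neighborhood of $W_0$ in which every channel satisfies

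$$E^*(R)\le E_{sp}(R_X+R_Y)\qquad\text{whenever }R_X+R_Y\ge r_0 .$$

For $W_0$ itself this follows from [8], because the best joint input is a product. The theorem shows that the bound survives all small perturbations, including those for which the best joint input is no longer a product.

**Corollary 1.** Take $\mathcal X=\mathcal Y=\mathbb Z_2$, and let $N$ be proportional to $(400,1,1,100)$ at $(00,01,10,11)$. For every $W$ in a neighborhood of $W_0$,

$$E^*(R)=E_{sp}(R_X+R_Y)\qquad\text{whenever } R_X+R_Y\ge R_{cr}(W)\text{ and }|R_X-R_Y|\le\tfrac14 .$$

As $W\to W_0$, the critical rate tends to about $0.51$ nats and the sum capacity to about $0.86$ nats.

*Proof.* Both statements are proved in Appendix A.5. ∎

## V. Appendix

### A.1. Proof of Theorem 1

Constants $C$ depend only on $\sigma$ and the alphabets. Terms $o(\cdot)$ refer to $n\to\infty$. They may depend on $W$, $E$, $\delta$ and the codes, but they are uniform over tests and over uniformly bounded functions. We take $\theta$ as small as needed.

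Let $T_t$ be the channel that keeps a letter with probability $t$ and otherwise replaces it by a uniform letter. It acts independently on the coordinates of a sequence. It is $t$-invertible, and $T_sT_t=T_{st}$.

#### Step 1: Two lemmas on noise

**Lemma 2.** Let $K$ be $\sigma'$-invertible with $m$ input letters. Let $K'(w|x)=\nu(w)(1+\epsilon(x,w))$ be a channel, where $\nu$ is a distribution and $|\epsilon|\le\sigma'/\sqrt m$. Then $K'$ is degraded from $K$, that is, $K'=KK''$ for some channel $K''$.

*Proof.* The matrix $K$ has a right inverse $K^+$ of norm at most $1/\sigma'$. Take $K''(w|z)=\nu(w)(1+(K^+\epsilon)(z,w))$. Its entries are nonnegative, and its rows sum to one because $\sum_w\nu(w)\epsilon(x,w)=0$. ∎

The next lemma is a triangle inequality for divergence after noise. Transport distances were used for multiuser converses in [19].

**Lemma 3.** There is $\tau\in(0,1)$, depending only on the alphabet, with the following property. Let $\mu_\omega$ be distributions and $\nu_\omega$ product distributions on $n$-sequences, indexed by a random $\omega$. Let $\mu,\nu$ be their averages, and put $\Delta=\mathbb ED(\mu_\omega\|\nu_\omega)$. Then for every product distribution $\pi$,

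$$D(\mu T_\tau\|\pi T_\tau)\le4\Delta+4D(\nu\|\pi),\qquad D(\nu T_\tau\|\pi T_\tau)\le4\Delta+4D(\mu\|\pi).$$

*Proof.* Represent letters by standard basis vectors and add standard Gaussian noise. Let $w$ be the quadratic Wasserstein distance between the resulting distributions.

We use the inequality of Otto and Villani [18]: a probability density $\gamma=e^{-\phi}$ with $\nabla^2\phi\succeq\kappa I$ satisfies $W_2^2(\cdot,\gamma)\le(2/\kappa)D(\cdot\|\gamma)$. For a noisy product distribution, each block of $\nabla^2\phi$ is the identity minus the covariance of a random basis vector. Such a covariance has norm at most $1/2$, so $\kappa=1/2$ works.

Hence $w(\nu,\pi)^2\le4D(\nu\|\pi)$, and by convexity $w(\mu,\nu)^2\le4\Delta$. After a second addition of standard Gaussian noise, the divergence between the distributions obtained from $\mu$ and $\pi$ is at most $w(\mu,\pi)^2/2$, again by convexity. Selecting the largest component of each noisy letter gives, by symmetry, a channel $T_\tau$. Thus

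$$D(\mu T_\tau\|\pi T_\tau)\le w(\mu,\nu)^2+w(\nu,\pi)^2.$$

The second inequality is proved in the same way. ∎

Fix a $\tau$ that works for all three alphabets. Using Lemma 2, choose positive levels in the following order, for both users.

1. Choose $t_0$ so that every $(\sigma/2)$-invertible channel can be degraded to $T_{t_0}$, applied to its input or to one component of its input. Put $t_1=\tau t_0$.
2. Choose $s_1$ so that two independent looks through $T_{s_1}$ are degraded from $T_{t_1}$.
3. Choose $s_2$ so that $KT_{s_2}$ is degraded from $T_{s_1}$ for every channel $K$ into $\mathcal Z$.
4. Choose $t_2\le t_1$ so that every $(\sigma s_2\tau/2)$-invertible channel can be degraded to $T_{t_2}$.
5. Choose $s_0\le s_1$ so that two independent looks through $T_{s_0}$ are degraded from $T_{t_2}$.

#### Step 2: A subcode

Choose $E<E''<E'<E^*(R)$, and codes with $e_n\le e^{-nE'}$ along a subsequence. Keeping a fraction $e^{-o(n)}$ of each message set changes the rates and the exponent by $o(1)$.

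Let $X^n,Y^n$ be the codewords of independent uniform messages $\mathsf M,\mathsf M'$. Let $p_i,q_i$ be the distributions of $X_i,Y_i$. Let $A^n,B^n$ be the outputs of $T_{s_0}$ with inputs $X^n,Y^n$.

**Lemma 4.** After passing to such subsets, we may assume the following, together with the analogues for $Y^n$ and $B^n$.

(a) $\sum_{i,j}[I(X_i\wedge X_j)+I(X_i\wedge X_j|A^n)]=o(n^2)$.

(b) For $t\in\{t_1,t_2\}$, the divergence $D(\mu T_t\|\prod_ip_iT_t)$ varies by only $o(n)$ over all distributions $\mu\le2P_{X^n}$.

*Proof.* Let $\mu_0$ be the original codeword distribution, and put

$$\varphi_t(x^n)=-\sum_{a^n}T_t(a^n|x^n)\log(\mu_0T_t)(a^n)\in[0,Cn].$$

Keep a polynomial fraction of the messages on which $\varphi_{t_1}$ and $\varphi_{t_2}$ each vary by at most one. For every $\mu\le e^{o(n)}\mu_0$ supported there,

$$H(\mu T_t)=\mathbb E_\mu\varphi_t-D(\mu T_t\|\mu_0T_t).$$

This is constant up to $o(n)$.

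Next apply the pinning argument of [14], [15]. Reveal $X_{j_1},X_{j_2},\dots$ at independent uniform indices. Let $h_l$ be the sum of the conditional entropies of $X_{j_{l+1}}$ given the first $l$ revealed letters, with and without $A^n$. Then $0\le h_l\le2\log|\mathcal X|$. Also, $n^2(h_l-h_{l+1})$ is the average of the sum in (a) conditioned on those letters.

So for some $l\le\sqrt n$ and some indices, this conditional sum is $O(n^{3/2})$. Values of the revealed letters with probability below $\frac12|\mathcal X|^{-l}$ have total probability below $\frac12$. Some other value therefore also gives $O(n^{3/2})$. Keeping the messages with that value proves (a).

By Pinsker's and Chebyshev's inequalities, (a) implies that sums of bounded functions $f_i(X_i)$ concentrate within $o(n)$. Thus the cross-entropy term in (b) also varies by $o(n)$. ∎

The same two inequalities give two consequences of (a), both in $L^1$.

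- **(L1)** A sum of bounded functions $f_i(X_i,A_i)$ is within $o(n)$ of its mean.
- **(L2)** Let $\omega$ be independent of $X^n$ given $A^n$. A sum of bounded functions $f_i(X_i;A^n,\omega)$ is within $o(n)$ of its conditional mean given $(A^n,\omega)$.

The input $P$ of the theorem is the empirical distribution of the pairs $u_i=(p_i,q_i)$, for a large $n$. We write $V_i,k_i$ for $V_{u_i},k_{u_i}$.

Lemma 4 is symmetric in the users, so we may assume that (A3) holds without exchanging them. Measure the structure of the codebooks by

$$n\Phi_X=D\Big(P_{X^n}T_{t_1}\Big\|\prod_ip_iT_{t_1}\Big),\qquad n\Phi_Y=D\Big(P_{Y^n}T_{t_2}\Big\|\prod_iq_iT_{t_2}\Big).$$

Put $\Phi=\Phi_X+\Phi_Y$, and note that $\Phi\le C$.

Let $\xi_i$ be the conditional distribution of $A_i$ given $A^{i-1}$, with mean $\bar\xi_i=p_iT_{s_0}$. Define $\eta_i$ and $\bar\eta_i$ likewise from $B^n$. Let $A'^n$ be a further independent look at $X^n$, through $T_{s_1}$. The pair $(A^n,A'^n)$ is degraded from $T_{t_1}$, so the chain rule gives

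$$\sum_i\mathbb ED(\xi_i\|\bar\xi_i)+D\Big(P_{A'^n|A^n}\Big\|\prod_iP_{A_i'|A_i}\Big|P_{A^n}\Big)\le n\Phi_X.\tag{3}$$

The second term is at least $\sum_i\mathbb ED(P_{A_i'|A^n}\|P_{A_i'|A_i})$. Pinsker's inequality and the invertibility of $T_{s_1}$ then give

$$\sum_i\mathbb E\big[|\xi_i-\bar\xi_i|^2+|P_{X_i|A^n}-P_{X_i|A_i}|^2\big]\le Cn\Phi_X.\tag{4}$$

The analogue for $Y$ holds with $\Phi_Y$, using a second look through $T_{s_0}$.

#### Step 3: Coupling the messages

**Lemma 5.** Let $V$ be a test with $\vartheta=\|k\|\le\theta$. There is a joint distribution $\tilde{\mathbb P}$ of the messages with uniform marginals, whose density $\Lambda$ relative to the independent distribution satisfies

$$\tilde{\mathbb E}\,\big|\log\Lambda-nI_V(X\wedge Y|U)\big|^+\le C\vartheta^{3/2}n\Phi+o(n).\tag{5}$$

Moreover, for all functions with $|h_i|\le1$,

$$\tilde{\mathbb E}\Big|\sum_ih_i(X_i,Y_i)-\sum_i\mathbb E_{V_i}h_i\Big|\le C\vartheta^{1/2}n\Phi+o(n),\tag{6}$$

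and

$$D\Big(\tilde P_{A'^n|Y^n}\Big\|\prod_iV_{i,X|Y}T_{s_1}\Big|P_{Y^n}\Big)\le Cn(\Phi_X+\vartheta^2\Phi_Y).\tag{7}$$

If $k=0$, then $\Lambda=1$.

*Proof.* We couple $A^n$ and $B^n$ one letter at a time, in the manner of Marton [16]. Define $\ell_i$ by

$$\sum_{a,b}T_{s_0}(a|x)T_{s_0}(b|y)\ell_i(a,b)=k_i(x,y).$$

Then $|\ell_i|\le C\vartheta$. By invertibility, $\ell_i$ is centered in each variable under $\bar\xi_i$ and $\bar\eta_i$. For any distributions $\xi,\eta$, let

$$\ell_i^{\xi,\eta}(a,b)=\ell_i(a,b)-\ell_i(\xi,b)-\ell_i(a,\eta)+\ell_i(\xi,\eta),$$

where a distribution in an argument denotes averaging. Define $\tilde{\mathbb P}$ by multiplying the original distribution by

$$L=\prod_i\big(1+\ell_i^{\xi_i,\eta_i}(A_i,B_i)\big).$$

Summing out coordinates from the last to the first shows the following.

- Each of $(\mathsf M,A^n)$ and $(\mathsf M',B^n)$ keeps its distribution, and $\mathsf M-A^n-B^n-\mathsf M'$ is a Markov chain.
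- Given the joint past, $(A_i,B_i)$ has distribution $\xi_i\eta_i(1+\ell_i^{\xi_i,\eta_i})$.
- Given $(A^n,B^{i-1})$, the letter $B_i$ has distribution $\eta_i(1+\ell_i^{\xi_i,\eta_i}(A_i,\cdot))$. The symmetric statement holds for $A_i$.

*A correlation bound.* For Hilbert-space-valued functions $F(A^n)$ and $G(B^n)$,

$$\big|\tilde{\mathbb E}\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle\big|\le C\vartheta\,(\mathbb E|F|^2\,\mathbb E|G|^2)^{1/2}.\tag{8}$$

This is the tensorization of maximal correlation [17], in sequential form. The Doob martingale differences of $F$ and $G$ remain martingale differences for the joint filtration, so only terms with equal indices contribute. Each of these gains a factor $\max|\ell_i^{\xi_i,\eta_i}|\le C\vartheta$. Cauchy–Schwarz then gives (8).

Now let $F(A^n),G(B^n)\in\mathbb R^n$ have bounded entries, with $\mathbb E|F|^2,\mathbb E|G|^2\le Cn\Phi$. Suppose that $F$ is *diffuse*, meaning that $\mathbb E|\langle F,v\rangle|=o(n)$ for deterministic $v$ with bounded entries. Then $\mathbb E|\langle F,G\rangle|=o(n)$ under the independent distribution. Apply (8) to $F\otimes F/|F|$ and $G\otimes G/|G|$, with $0/0=0$, to obtain

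$$\tilde{\mathbb E}\frac{\langle F,G\rangle^2}{|F||G|}\le C\vartheta n\Phi+o(n).$$

By Cauchy–Schwarz,

$$\tilde{\mathbb E}|\langle F,G\rangle|\le C\vartheta^{1/2}n\Phi+o(n).\tag{9}$$

*Proof of (6).* We prove more. The bound holds for functions $h_i(X_i,A_i,Y_i,B_i)$, with means taken under

$$\pi_i(x,a,y,b)=p_i(x)T_{s_0}(a|x)\,q_i(y)T_{s_0}(b|y)\,(1+\ell_i(a,b)).$$

The $(x,y)$-marginal of $\pi_i$ is $p_iq_i(1+k_i)$, so this implies (6).

By linearity, take $h_i=f_i(x,a)g_i(y,b)$. Using (L2) twice, replace the factors by

$$\mathbb E[f_i|A^n]=\hat f_i(A_i)+F_i,\qquad\mathbb E[g_i|B^n]=\hat g_i(B_i)+G_i,$$

where $\hat f_i=\mathbb E[f_i|A_i]$ and $\hat g_i=\mathbb E[g_i|B_i]$. By (4), $\mathbb E|F|^2$ and $\mathbb E|G|^2$ are at most $Cn\Phi$.

By (L1) and Jensen's inequality, $\mathbb E|\sum_iF_iv_i(A_i)|=o(n)$ for bounded functions $v_i$. In particular, $F$ is diffuse. Each vector $(\xi_i(a)-\bar\xi_i(a))_i$ is also diffuse, by (L1), because the terms $1\{A_i=a\}-\xi_i(a)$ are bounded martingale differences. The same holds for the second user.

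There are three kinds of terms.

1. The sum $\sum F_iG_i$ is bounded by (9).

2. In $\sum F_i\hat g_i(B_i)$, replace $\hat g_i(B_i)$ by its conditional mean given $(A^n,B^{i-1})$, at a cost of $O(\sqrt n)$. For a bounded deterministic function $v_i$, that mean is
$$v_i(A_i)+(\eta_i-\bar\eta_i)\cdot\hat g_i+O(\vartheta)\big(|\xi_i-\bar\xi_i|+|\eta_i-\bar\eta_i|\big).$$
The first part contributes $o(n)$ and the second is bounded by (9). The third contributes at most $C\vartheta n\Phi$, by (4). The sum $\sum\hat f_i(A_i)G_i$ is symmetric.

3. In $\sum\hat f_i(A_i)\hat g_i(B_i)$, replace each term by its conditional mean given the joint past. This mean is $(\xi_i\cdot\hat f_i)(\eta_i\cdot\hat g_i)$ plus a polynomial in $(\xi_i,\eta_i)$ with coefficients $O(\vartheta)$. Expand about $(\bar\xi_i,\bar\eta_i)$. The constant term is $\mathbb E_{\pi_i}h_i$, and the linear terms contribute $o(n)$ by diffuseness. The bilinear term of the product is bounded by (9). The remainder contributes at most $C\vartheta n\Phi$.

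This proves (6) in its extended form.

*Proof of (5).* Given the joint past, the $i$th term of $\log L$ has mean

$$\sum_{a,b}\xi_i(a)\eta_i(b)\,\psi\big(\ell_i^{\xi_i,\eta_i}(a,b)\big),\qquad\psi(v)=(1+v)\log(1+v)-v.$$

Its second derivatives in $(\xi_i,\eta_i)$ are $O(\vartheta^2)$. Expanding as above,

$$\tilde{\mathbb E}\Big|\log L-\sum_i\mathbb E_{\pi_i}\log(1+\ell_i)\Big|\le C\vartheta^2n\Phi+o(n).$$

Now put

$$L'=\prod_i\frac{1+\ell_i(A_i,B_i)}{1+k_i(X_i,Y_i)}.$$

Under the original distribution, $\mathbb E[L'|\mathsf M,\mathsf M']=1$. Hence $\tilde{\mathbb E}[\Lambda L'/L]=\mathbb E\Lambda=1$, and so $\tilde{\mathbb E}|\log\Lambda-\log L+\log L'|^+\le1$. The terms of $\log L'$ are $O(\vartheta)$, so the extended form of (6) controls their sum with error $C\vartheta^{3/2}n\Phi+o(n)$. Finally, $\sum_i\mathbb E_{\pi_i}\log(1+k_i)=nI_V(X\wedge Y|U)$. Together these give (5).

*Proof of (7).* Compare the distribution of $(A^n,A'^n)$ given $(Y^n,B^n)$ with

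$$\prod_i\bar\xi_i(a_i)\big(1+\ell_i(a_i,B_i)\big)P_{A_i'|A_i}(a_i'|a_i).$$

In the chain rule, $A'^n$ contributes at most $n\Phi_X$, by (3). The reference probabilities of $A_i$ are bounded below, so $A_i$ contributes at most

$$C\,\mathbb E\big[|\xi_i-\bar\xi_i|^2+\vartheta^2|\eta_i-\bar\eta_i|^2\big].$$

Apply (4) and sum out $A^n$ and $B^n$. The reference distribution becomes the one in (7). ∎

#### Step 4: Change of measure

Fix a test $V=V^\beta$ of an admissible system, and put $d_i(x,y)=D(V_i(\cdot|x,y)\|W(\cdot|x,y))$. By (A2), $d_i\le C\|V\|$. Lemma 5 gives, for some constant $C_1$,

$$\tilde{\mathbb E}\Big|\log\Lambda+\sum_id_i(X_i,Y_i)-nD(V)\Big|^+\le C_1\sqrt\theta\,\|V\|\,n\Phi+o(n).\tag{10}$$

To absorb this error, mix the joint distribution of $V$ with that of the trivial test, giving the latter the weight

$$\lambda=\min\{1,\ 3C_1\sqrt\theta\,\|V\|\Phi/E\}.$$

Explicitly, $k$ becomes $(1-\lambda)k$, and the channel becomes $[(1-\lambda)(1+k)V+\lambda W]/[1+(1-\lambda)k]$.

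The mixed test has $D\le(1-\lambda)E$ by convexity, and it satisfies (10) with the same right side. Its entries differ from the old ones by at most $2\lambda\|V\|$, which is at most $C\sqrt\theta\,\Phi$ by (A1). Thus the bounds on the tests in (A2) and (A3) persist with $\sigma/2$. By (A2), $J_\beta$ changes by at most $C\sqrt\theta\,\Phi$. From now on, $V$ and $\tilde{\mathbb P}$ refer to the mixed test.

By Markov's inequality, the event

$$\mathcal G=\Big\{\log\Lambda+\sum_id_i(X_i,Y_i)\le nE''\Big\}$$

has probability at least $1/2$ for large $n$. If $\lambda=1$, it is certain.

Let $\hat{\mathbb P}$ be $\tilde{\mathbb P}$ conditioned on $\mathcal G$, with $Z^n$ drawn from $\prod_iV_i(\cdot|X_i,Y_i)$. Conditioning of this kind is familiar from strong converses [20]. Here $\mathcal G$ depends only on the messages, so the channel stays memoryless.

By Chebyshev's inequality, $\sum\log(V_i/W)\le\sum d_i+n^{2/3}$ with probability $1-o(1)$. The decoding error probability under $\hat{\mathbb P}$ is therefore at most

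$$o(1)+2\exp\{nE''-nE'+o(n)\}=o(1).$$

The density of the messages under $\hat{\mathbb P}$ is at most $2\Lambda$, so

$$\hat H(\mathsf M,\mathsf M')\ge\log(M_XM_Y)-\hat{\mathbb E}\log\Lambda-\log2.$$

Subtracting $\log M_Y$ or $\log M_X$ bounds the two conditional entropies from below. Since $\log(M_XM_Y)=O(n)$ for reliable codes, Fano's inequality gives

$$nR_\beta\le\hat{\mathbb E}\log\Lambda+\hat I(X^nY^n\wedge Z^n|S_\beta^n)+o(n).$$

Take $Q_i(z|s)=V_i(z|s)$ if $u_i\notin\mathcal B$. Otherwise take $Q_i(z|s)=(1-\epsilon)V_i(z|s)+\epsilon/|\mathcal Z|$, with $\epsilon=\sigma/4$. The last mutual information equals

$$\sum_i\hat{\mathbb E}D\big(V_i(\cdot|X_i,Y_i)\,\big\|\,Q_i(\cdot|S_{\beta,i})\big)-n\Delta_\beta,\qquad n\Delta_\beta=D\Big(\hat P_{Z^n|S_\beta^n}\Big\|\prod_iQ_i\Big|\hat P_{S_\beta^n}\Big).$$

The summands are bounded by a constant. Conditioning on $\mathcal G$ at most doubles the errors in (5) and (6). Hence, for the original test,

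$$R_\beta\le J_\beta(V^\beta)-\Delta_\beta+C\sqrt\theta\,\Phi+\tfrac\sigma2P(\mathcal B)+o(1).\tag{11}$$

For part (a) of the theorem, $k=0$. The errors in (5) and (6) are then $o(n)$, and no mixing is needed. Smooth every $Q_i$ with $\epsilon=\min(\delta,1)/4$. The same argument gives $R_\beta\le J_\beta(V)+\delta/2+o(1)$, which proves (a).

#### Step 5: The output reveals the structure

We now bound $\Phi$ by the $\Delta_\beta$. Each test has its own $\hat{\mathbb P}$. In every case, its marginals are at most twice the original ones, so Lemma 4(b) applies.

We work on the coordinates with $u_i\notin\mathcal B$. Discarding the other coordinates decreases all divergences. Restoring them in $\Phi_X$ or $\Phi_Y$ costs at most $CP(\mathcal B)$, because the reference probabilities are bounded below.

*The first user.* Assume (i) or (ii), and use the test $V^1$. From $(Y_i,Z_i)$ we can simulate a look at $X_i$ through $T_{t_0}$. By data processing, the distribution of these looks given $Y^n$ has divergence at most $n\Delta_1$ from $\prod_iV_{i,X|Y}T_{t_0}$. Lemma 3 with $\omega=Y^n$ yields

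$$n\Phi_X\le4n\Delta_1+4D\Big(\hat P_{Y^n}\prod_iV_{i,X|Y}\,\Big\|\,\prod_ip_i\Big)+CnP(\mathcal B)+o(n).$$

Put $\varepsilon=\theta\sqrt{|\mathcal Y|}/t_2$, and write

$$V_i(x|y)=(1-\varepsilon)p_i(x)+\varepsilon K_i(x|y),\qquad K_i=p_i(1+k_i/\varepsilon).$$

The channel $K_i$ sends $q_i$ to $p_i$, and it is degraded from $T_{t_2}$ by Lemma 2. With $K_i$ in place of $V_{i,X|Y}$, the divergence above is therefore at most $n\Phi_Y+o(n)$.

Resampling each coordinate from $p_i$ with probability $1-\varepsilon$ multiplies this bound by $\varepsilon$. This is Shearer's inequality [21]. Indeed, by the chain rule and convexity, the divergence of the marginal on a set of coordinates is at most the sum of the corresponding terms of the full chain rule, and each coordinate is kept with probability $\varepsilon$. Thus

$$\Phi_X\le4\Delta_1+C\theta\Phi_Y+CP(\mathcal B)+o(1).\tag{12}$$

In case (ii), the symmetric inequality bounds $\Phi_Y$, since $t_2\le t_1$.

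*The second user in case (i).* Use the test $V^3$, and let $Z'^n$ be $Z^n$ passed through $T_{s_2}$. By the choice of $s_2$, we can simulate $Z_i'$ from $(A_i',Y_i)$.

Conditioning on $\mathcal G$ raises the bound (7) to at most twice its value plus $2\log2$. This is because revealing the indicator of $\mathcal G$ adds at most $\log2$ to a conditional divergence. Hence

$$D\Big(\hat P_{Z'^n|Y^n}\Big\|\prod_iV_{i,Z|Y}T_{s_2}\Big|\hat P_{Y^n}\Big)\le Cn(\Phi_X+\theta^2\Phi_Y)+O(1).$$

Also, $D(\hat P_{Z'^n}\|\prod_iV_{i,Z}T_{s_2})\le n\Delta_3$. The second inequality of Lemma 3 now bounds the divergence between the images of $\hat P_{Y^n}$ and $\prod_i q_i$ under the channels $V_{i,Z|Y}T_{s_2\tau}$. These channels are $(\sigma s_2\tau/2)$-invertible, so they can be degraded to $T_{t_2}$. Therefore

$$\Phi_Y\le C\big(\Delta_3+\Phi_X+\theta^2\Phi_Y+P(\mathcal B)\big)+o(1).\tag{13}$$

*Case (iii).* A look at $X_i$ through $T_{t_1}$ can be simulated directly from $Z_i$, and so can a look at $Y_i$ through $T_{t_2}$. Thus $\Phi_X$ and $\Phi_Y$ are each at most $\Delta_3+CP(\mathcal B)+o(1)$.

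For small $\theta$, all three cases give

$$\Phi\le C\Big(\sum_\beta\alpha_\beta\Delta_\beta+P(\mathcal B)\Big)+o(1).$$

Average (11) with the weights $\alpha_\beta$ and substitute this bound. For $\theta$ small enough, the term $C\sqrt\theta\,\Phi$ is at most $\sum\alpha_\beta\Delta_\beta+\frac\sigma2P(\mathcal B)+o(1)$. Part (b) follows. ∎

### A.2. Proof of Lemma 1

As functions of the joint distribution with marginals $p$ and $q$, $D$ is strictly convex and

$$J_\beta(V)=\min_QD\big(V\,\|\,p(x)q(y)Q(z|s)\big)$$

is convex. This gives uniqueness and continuity. Comparison with the trivial test gives $D\le\rho\log|\mathcal Z|$ and $D/\rho\le I_\beta-J_\beta$. Pinsker's inequality and uniform continuity of entropy then prove (a).

The minimizer has the same support as $pqW$, since otherwise $D$ has slope $-\infty$ in the direction of $pqW$. With $Q(z|s)=V(z|s)$, the Lagrange conditions give

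$$V(x,y,z)=p(x)q(y)\,a(x)b(y)\,W(z|x,y)^{\frac1{1+\rho}}Q(z|s)^{\frac\rho{1+\rho}}\tag{14}$$

for positive functions $a$ and $b$.

Suppose that $W>0$. Summing (14) shows that $Q(\cdot|s)^{1/(1+\rho)}$ is a positive combination of rows of $W^{1/(1+\rho)}$. Hence $Q\ge\min W/|\mathcal Z|$. For values $s$ of probability zero, take $Q(\cdot|s)$ uniform. The kernel $\Gamma(x,y)=\sum_zW^{1/(1+\rho)}Q^{\rho/(1+\rho)}$ then satisfies $|\log\Gamma|\le C\rho$.

The marginal constraints read

$$1/a(x)=\sum_yq(y)b(y)\Gamma(x,y),\qquad1/b(y)=\sum_xp(x)a(x)\Gamma(x,y).$$

We use them to extend $a$ and $b$ to all letters. They show that $\log a$ and $\log b$ oscillate by at most $C\rho$. Since $1+k=ab\Gamma$ has mean one, $\|k\|\le C\rho$. The channel $W^{1/(1+\rho)}Q^{\rho/(1+\rho)}/\Gamma$ is also within $C\rho$ of $W$.

The test with $k=0$ and channel $(1-t)W+t/|\mathcal Z|$ has $J_\beta\le(1-t)I_\beta$ and $D\le Ct^2$. Taking $t=\rho I_\beta/(2C)$, with $C$ large enough that $t\le 1$, gives $e_\beta\le I_\beta-\rho I_\beta^2/(4C)$. On the other hand, the minimizer satisfies

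$$I_\beta-e_\beta\le I_\beta-J_\beta\le\mathbb E_{pqW}\log\frac WQ-\mathbb E_V\log\frac WQ\le C\sqrt D.\tag{15}$$

This proves (b).

For (c), equation (14) and Jensen's inequality give

$$\rho e_3=(1+\rho)\,\mathbb E_V\log(ab)\le(1+\rho)\log(\mathbb E_pa\;\mathbb E_qb).$$

Solving (14) for $Q$ and using $\sum_z Q(z)=1$ identifies the right side as $E_{0,3}(\rho,(p',q'))$, where $p'\propto pa$ and $q'\propto qb$. ∎

### A.3. Proof of Theorem 2

Let $R^0$ be oblique. The function $E_r$ is Lipschitz, and the trivial test shows that $E_r(R^0)=0$. If the theorem fails, then by Fact 1 there are $R\to R^0$, $E\to0$ and $\delta\to0$ with

$$E_r(R)+2\delta<E<E^*(R).$$

Let $P$ be given by Theorem 1. The value of $\sigma$ is fixed below from estimates that depend only on $W$ and $R^0$.

By part (a), $I_\beta(P)\ge R_\beta-\delta$, which is bounded away from zero. For each $\beta$, use the minimizers of Lemma 1 with a common parameter $\rho$ for all $u$. The resulting test has $D\ge c\rho^2$ for some $c>0$. So for some $\rho_\beta=O(\sqrt E)$, we obtain a test $V^\beta$ with $D(V^\beta)=E$ and $\|V^\beta\|=O(\sqrt E)$. Define

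$$g_\beta(u)=e_\beta(\rho_\beta,u)-E/\rho_\beta-R_\beta+2\delta .$$

Then $\mathbb E_Pg_\beta=J_\beta(V^\beta)-R_\beta+2\delta$. By Lemma 1(a), $g_\beta\to I_\beta-R_\beta^0$ uniformly.

No input $P'$ has $\mathbb E_{P'}g_\beta>0$ for all three $\beta$. If one did, every test for $P'$ would satisfy

$$D+|J_\beta-R_\beta|^+\ge D+\rho_\beta(J_\beta-R_\beta)\ge E-2\delta,$$

contrary to $E_r(R)<E-2\delta$. The separating hyperplane theorem therefore gives a probability vector $\alpha$ with

$$\sum_\beta\alpha_\beta g_\beta(u)\le0\qquad\text{for all }u.\tag{16}$$

Evaluate (16) at a maximizer of $I_\beta$. There $g_\beta$ tends to $I_\beta^*-R_\beta^0>0$, while the other two functions are bounded. So each $\alpha_\beta$ is bounded away from one, and at least two weights are bounded away from zero.

By compactness, the channels in Definition 3 are uniformly invertible. They include the channels $W(\cdot|\cdot,y)$ and $W(\cdot|x,\cdot)$. Since $\|V^\beta\|=O(\sqrt E)\to0$, we can fix $\sigma$ so that the system with $\mathcal B=\varnothing$ is eventually admissible, through (i) or (ii).

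Theorem 1(b) now gives $\sum\alpha_\beta\mathbb E_Pg_\beta\ge\delta>0$. This contradicts (16). ∎

### A.4. Proof of Theorem 3

Here $I_1(u)=H(p)$, $I_2(u)=H(q)$ and $I_3(u)=H(p*q)$, where $*$ denotes convolution. Every test has $D=I(X\wedge Y|U)$ and $J_3=D+H(Z|U)$.

*Oblique points exist.* The rate $R_X=\log m$ forces $p$ to be uniform. Then $Q=p*q$ satisfies $Q(m-1)=1/m$ and $Q(z)+Q(z+m)=1/m$ for $0\le z\le m-2$. So $H(Q)$ is largest when $q(0)=q(m-1)=\frac12$.

For this $q$ and $m\ge3$, the derivatives of $H(p*q)$ in $p(0)$ and $p(1)$ differ at the uniform $p$. Hence the face $R_X=\log m$ does not reach the maximal sum rate. The boundary points just beyond its upper end are oblique.

*Achievability.* Fix $P$ as in the definition of $E_a$. Draw codewords independently from its conditional type classes, given a time-sharing sequence.

Up to subexponential factors, the transmitted pair has joint type $V$ with probability $e^{-nD(V)}$. An independent pair has the same sum with probability $\max_{V'}e^{-nJ_3(V')}$, where $V'_{UZ}=V_{UZ}$. So the event that some pair differing in both messages has the same sum has exponent at least

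$$\min_{V,V'}\big[D(V)+|J_3(V')-R_3|^+\big].$$

Replacing both $V$ and $V'$ by the one with smaller $D$ shows that we may take $V'=V$.

The entropy constraints make the expected fraction of repeated codewords vanish. Choose a realization in which at most half of each codebook is repeated and the above exponent is attained. Deleting the repeated codewords multiplies the probability of this event by at most four, and it removes all errors in a single message. Thus $E^*\ge E_a$.

*Converse.* For $\mu\in[0,1]$, let $F_\mu=(1-\mu)I_1+\mu I_3$. The maximum of $R_X+\mu R_Y$ over $\mathcal C$ is $\max_uF_\mu(u)$. After exchanging the users if necessary, obliqueness gives some $\mu^0\in(0,1)$ with

$$R_X^0+\mu^0R_Y^0=\max_uF_{\mu^0}(u).\tag{17}$$

Fix a compact interval $\mathcal J\subset(0,1)$ containing $\mu^0$, large enough for the separation argument below. Entropy has infinite slope at a zero probability. So for $\mu\in\mathcal J$, every maximizer of $F_\mu$ has $p>0$ and $p*q>0$.

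Let $\mathcal B$ be the set of $u$ for which some entry of $p$ or $p*q$ is below $\sigma_0$. By compactness, we can choose $\sigma_0,\gamma>0$ so that

$$F_\mu\le\max F_\mu-\gamma\qquad\text{on }\mathcal B,\text{ for all }\mu\in\mathcal J.\tag{18}$$

Off $\mathcal B$, the probabilities $p(0)$, $q(0)$, $p(m-1)$ and $q(m-1)$ are at least $\sigma_0$. Hence $H(X|Z)$ is bounded below there.

Consider any inputs with $I_1\ge R_1^0-o(1)$ and $I_3\ge R_3^0-o(1)$. By (17) and (18), both bounds are asymptotically tight and the mass of $\mathcal B$ vanishes. Also,

$$I_2=I_3-I_1+H(X|ZU)\ge R_Y^0+c\tag{19}$$

for some $c>0$. In particular, $E_a(R)\to0$ as $R\to R^0$.

Lemma 1(b) extends to $\beta=3$ and $u\notin\mathcal B$ for small $\rho$, with $\|V\|=O(\rho)$ and $D\ge c\rho^2$. Its proof used positivity at two places.

- The lower bound on $Q$ now follows from $D\le\rho\log|\mathcal Z|$ and Pinsker's inequality.
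- For the bound $e_3\le I_3-c\rho$, put $Q_0=p*q$. Let $f$ be the function $\log Q_0(x+y)$, centered in each variable under $p$ and $q$, and take $k=tf$. Then $D=O(t^2)$ and $H(Z)\le H(Q_0)-t\,\mathbb E_{pq}f^2$. Since $Q_0(m-1)^2\ge4Q_0(0)Q_0(2m-2)$, the alternating sum of $f$ over the four corners has modulus at least $\log4$. So $\mathbb E_{pq}f^2$ is bounded below, and $t$ proportional to $\rho$ gives the bound.

Now suppose that there are $R\to R^0$, $E\to0$ and $\delta\to0$ with

$$E_a(R)+2\delta/\sigma<E<E^*(R).$$

Take $P$ from Theorem 1. By part (a) and the observation above, $P(\mathcal B)\to0$.

Let $V^1$ be trivial. Let $V^3$ be trivial on $\mathcal B$ and optimal elsewhere, with $\rho=O(\sqrt E)$ chosen so that $D(V^3)=E$. Put

$$g_1(u)=H(p)-R_X,\qquad g_3(u)=e_3(\rho,u)-E/\rho-R_3+2\delta/\sigma .$$

An input with $\mathbb Eg_1>0$ and $\mathbb Eg_3>0$ would satisfy $H(Y|U)>R_Y$, by (19). It would then give $E_a(R)\ge E-2\delta/\sigma$, which is false. Hence $(1-\mu)g_1+\mu g_3\le0$ everywhere, for some $\mu\in[0,1]$.

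As in A.3, $\mu$ is bounded away from $0$ and $1$ in terms of $R^0$ and $m$ alone. We take $\mathcal J$ to cover this range. By (18) and the uniform convergence $e_3\to I_3$, eventually

$$(1-\mu)g_1+\mu(g_3+I_3-e_3)\le-\gamma/2\qquad\text{on }\mathcal B.$$

Averaging over $P$, and taking $\sigma\le\min\mathcal J$, gives

$$(1-\mu)\big(J_1(V^1)-R_1\big)+\mu\big(J_3(V^3)-R_3\big)\le-\tfrac\gamma2P(\mathcal B)-2\delta.\tag{20}$$

Each channel $W(\cdot|\cdot,y)$ is a shift of the identity. Convolution with $p$ is injective, uniformly in $p$ by compactness. So for a small fixed $\sigma\le\gamma/2$, the system with weights $(1-\mu,0,\mu)$ is eventually admissible through (i). Then (20) contradicts Theorem 1(b). ∎

### A.5. Proofs of Theorem 4 and Corollary 1

Let $W_\rho$ be $W^{1/(1+\rho)}$ with its rows normalized. Define $N_\rho$ likewise, and let $u_0$ be the uniform pair. Choose $\bar\rho$ with $\log|\mathcal Z|-H(N_{\bar\rho})<r_0/4$. By the Fourier hypothesis, the channels $(W_0)_\rho$ are uniformly positive and uniformly invertible for $0\le\rho\le\bar\rho$.

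For $0<\rho\le\bar\rho$, define a test $V^\rho$ as follows.

- If $u$ is within $\epsilon$ of $u_0$, use the minimizer for $e_3(\rho,u)$.
- Otherwise, use $k=0$ and the channel $W_\rho$.

For $W$ near $W_0$ and $\epsilon$ small, we have $\|V^\rho\|\le C\rho$ and $D(V^\rho)\ge\rho^2/C$ for every input, with $C$ independent of $\epsilon$. In the first case this is Lemma 1(b). In the second, it holds because the rows of $W$ are bounded away from uniform. These estimates and the invertibility above fix $\sigma$, and hence $\theta$.

At $(W_0,u_0)$, uniqueness and translation invariance force the minimizer to have uniform $V_{XY}$ and uniform $Q$. By (14), it has $k=0$ and channel $(W_0)_\rho$. For $\rho$ bounded away from zero, the minimizer is continuous in $(W,u,\rho)$ near these points. For small $\rho$, we have $\|V^\rho\|\le C\rho$.

We can therefore shrink $\epsilon$ and the neighborhood so that two things hold. First, $V^\rho$ forms an admissible system, with $\alpha_3=1$, $\mathcal B=\varnothing$ and condition (iii), whenever $D(V^\rho)\le E$. Second, $J_3(V^{\bar\rho})\le r_0/2$.

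Next we claim that, for each $u$,

$$J_3(V^\rho)+D(V^\rho)/\rho\le E_0(\rho)/\rho.\tag{21}$$

Near $u_0$, this is Lemma 1(c). Elsewhere, and for $W=W_0$, the left side equals

$$E_{0,3}(\rho,u_0)/\rho-D\big((p\times q)*N_\rho\,\|\,\text{uniform}\big).$$

By invertibility, the last divergence is bounded below, uniformly in such $u$ and in $\rho\le\bar\rho$. The left side of (21) and $E_{0,3}(\rho,u_0)/\rho$ extend continuously to $\rho=0$. So (21) persists in a smaller neighborhood of $W_0$.

Now suppose that $R_3\ge r_0$ and $E_{sp}(R_3)<E<E^*(R)$. Take $P$ from Theorem 1 with $\delta<r_0/2$. If $D(V^{\bar\rho})\le E$, the theorem gives $r_0\le r_0/2+\delta$, which is false. So by continuity, $D(V^\rho)=E$ for some $\rho\le\bar\rho$. Theorem 1(b) and (21) then give

$$E\le E_0(\rho)-\rho R_3+\rho\delta\le E_{sp}(R_3)+\bar\rho\delta .$$

This is a contradiction for small $\delta$, and Theorem 4 follows. ∎

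For Corollary 1, the Fourier coefficients of $N^t$ are proportional to $400^t+100^t\pm2$ and $400^t-100^t$. None of these vanishes. For $W_0$,

$$E_0(\rho)=\rho\log4-(1+\rho)\log\sum_z N(z)^{1/(1+\rho)},$$

which is strictly concave. Direct evaluation gives

$$R_{cr}=\log4-H(N_1)\approx0.512,\qquad E_{sp}(R_{cr})\approx0.161,\qquad I_3^*=\log 4-H(N)\approx0.859,$$

$$E_{0,1}(1,u_0)=E_{0,2}(1,u_0)=\log(502/281)\approx0.580 .$$

As $W\to W_0$, the functions $E_0$ are uniformly bounded and converge locally uniformly. Hence $R_{cr}(W)$ and $E_{sp}(R_{cr}(W))$ converge, and Theorem 4 applies with $r_0=\frac12$.

For $W_0$, the pair $u_0$ is the unique maximizer of $E_{0,3}(\rho,u)/\rho$ for each $\rho\in[0,1]$. So the maximizers for $W$ tend to $u_0$, uniformly in $\rho$.

Apply Fact 2 with such a maximizer at the optimal $\rho\le1$. If $|R_X-R_Y|\le\frac14$, both single-user exponents are at least

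$$0.58-\tfrac18-R_3/2-o(1).$$

This exceeds $E_{sp}(R_3)$ at the critical rate, where it is about $0.199$, and at the sum capacity, where it is about $0.025$. By convexity of $E_{sp}$, it does so in between. Thus $E^*(R)\ge E_{sp}(R_3)$ on this range. Above the sum capacity, both sides vanish. ∎
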